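# How Many Sensors Does MCMC-Net Need? Matching Bounds for Two-Phase Impedance Tomography under Worst-Case Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** MCMC-Net replaces the forward map of a Bayesian inverse problem by a network that reads the unknown at finitely many points, or sensors. We ask how many sensors are needed for two-phase electrical impedance tomography on a mesh of $N$ cells when the prior is arbitrary.

Let $\kappa>1$ be the contrast and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For each integer $k\ge1$, each $\alpha<k$ and all large $N$, we construct a prior under which $(\log N)^\alpha$ sensors leave a root mean square error of at least $c\rho^{2^k}$, even if they are placed adaptively. Conversely, for each integer $m\ge1$, each $\alpha>\log_2m$ and all large $N$, every prior admits $(\log N)^\alpha$ fixed sensors with error at most $C\rho^m$. The constants do not depend on $k$ or $m$. For fixed small $\epsilon$ and $N\to\infty$, the number of sensors needed is therefore
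$$(\log N)^{\log_2\log(1/\epsilon)+O(1)}.$$
At a fixed noise level, the same bounds hold for the data-averaged Hellinger error of the surrogate posterior. The hard priors are random multiscale laminates and are not Gaussian.

## 1. Introduction

Each step of a Metropolis–Hastings sampler evaluates a likelihood, which in a PDE-based inverse problem means solving the PDE. MCMC-Net, introduced by Majee, Abhishek, Strauss and Khan [1], replaces the solver by a network that reads the unknown at $P$ points. Their Theorems 2 and 3 state that, for a given prior and accuracy, some $P$ suffices, and that the surrogate posterior then approaches the true one. They give no bound on $P$. In their experiments the network reads the whole mesh, and the inversion time grows linearly with its size. We determine how far $P$ can be reduced for electrical impedance tomography (EIT) when nothing is assumed about the prior.

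### 1.1 Background

The encoding error bounds for operator networks in [2] depend on the prior. Kow, Aspri, Francini and Wang [3] give quantitative approximations of the Dirichlet-to-Neumann map for Sobolev-smooth conductivities under a smallness condition. Neither work gives bounds that are uniform over two-phase media with structure on all scales.

Counting sensors is also a question of query complexity. Diagonally dominant systems can be solved locally in polylogarithmic time when they are sparse and well conditioned [4], but fine grids are badly conditioned. On general graphs, effective resistances need linearly many queries [5]. For independent conductances, estimating the homogenized coefficient to accuracy $\epsilon$ needs order $\epsilon^{-2}$ queries [6]. We know of no published result that determines the dependence on the mesh for arbitrary two-phase media.

Several of our tools are borrowed. Iterated laminates and series expansions in the contrast are classical [7]. Random grids come from harmonic analysis [8], heavy and light edges from [9], and randomized telescoping sums from [10]. Composing query lower bounds through Hellinger distance follows an idea of Ben-David and Blais [11].

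### 1.2 Contribution

- We prove a lower bound for every approximator and every adaptive placement of sensors. In particular, $P$ in [1, Theorem 2] cannot be chosen independently of the prior.
- We prove an upper bound with fixed sensors. For $\log_2(2^k-1)<\alpha<k$ and large $N$, the two bounds show that the optimal worst-prior error with $(\log N)^\alpha$ sensors is $\rho^{2^k}$, up to factors independent of $k$.
- We transfer both bounds to the posterior at a fixed noise level.

### 1.3 Organization

Section 2 recalls the Bayesian setting and Section 3 the EIT model. Section 4 states and proves the theorems, using three lemmas proved in the appendices. Section 5 concludes.

## 2. Bayesian Inverse Problems

We observe $y=\mathcal G(w)+\eta$, where $w\sim\mu_0$ and $\eta\sim\mathcal N(0,\nu^2I)$ are independent and $\nu>0$ is fixed. The posterior is
$$\frac{d\mu^y}{d\mu_0}(w)=\frac1{Z_y}\exp\Big(-\frac{|y-\mathcal G(w)|^2}{2\nu^2}\Big).$$
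Replacing $\mathcal G$ by a surrogate $\mathcal G_\theta$ gives $\mu^y_\theta$. We compare the two by
$$d_{\rm Hell}^2=\tfrac12\,\mathbb E_y\int\Big(\sqrt{d\mu^y/d\mu_0}-\sqrt{d\mu_\theta^y/d\mu_0}\Big)^2d\mu_0,$$
where $y$ has its marginal law under the true model.

## 3. Electrical Impedance Tomography

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. It carries at least two disjoint nonempty open electrodes $\mathsf E_l\subset\partial\Omega$, with contact impedances $z_l>0$. Fix an orthonormal basis $(I^i)$ of the zero-sum current patterns.

For a symmetric matrix field $1\le\sigma\le\kappa$, the complete electrode model [12] defines the potential $u_\sigma^i\in H^1(\Omega)$ and the voltages $U_\sigma^i$, up to a common constant, by
$$B_\sigma((u,U),(\phi,\Phi)):=\int_\Omega\sigma\nabla u\cdot\nabla\phi+\sum_l\frac1{z_l}\int_{\mathsf E_l}(u-U_l)(\phi-\Phi_l)=I^i\cdot\Phi$$
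for all $(\phi,\Phi)$. The form is coercive modulo constants. Put $G(\sigma)_{ij}=I^i\cdot U^j_\sigma$, measured in the Frobenius norm. Testing each equation with the other solution gives
$$G(\sigma)_{ij}-G(\sigma')_{ij}=-\int_\Omega(\sigma-\sigma')\nabla u^i_\sigma\cdot\nabla u^j_{\sigma'}.\tag1$$

By Gröger's theorem [13], the operator $1-\nabla\cdot\sigma\nabla:W^{1,p}\to(W^{1,p'})^*$ is invertible, uniformly in $\sigma$, for $p>2$ close to $2$. The electrode fluxes are bounded in $L^2(\partial\Omega)$, so $\nabla u_\sigma^i$ is bounded in such an $L^p$. Hence, for some $\gamma\in(0,\frac12]$,
$$|G(\sigma)-G(\sigma')|\le C\,|\{\sigma\ne\sigma'\}|^\gamma.\tag2$$

A *mesh* is a partition of $\Omega$ into $N$ cells, each the intersection of $\Omega$ with a convex set of diameter at most $C_0N^{-1/d}$. A level-set function $w\in\mathbb R^N$ is constant on cells, and
$$\mathcal G(w)=G\big(1+(\kappa-1)\mathbb 1_{\{w>0\}}\big).$$
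A *prior* is any probability measure on $\mathbb R^N$. The phrase "for large $N$" is uniform over meshes with a given $C_0$.

## 4. Sensor Counts for Operator Approximation

As in [1], a surrogate has the form $\mathcal G_\theta=\mathcal A\circ\mathcal E_P$. Both factors may depend on the prior.

### Encoder

The encoder is $\mathcal E_P(w)=(w(x_1),\dots,w(x_P))$. It is *fixed* if the points do not depend on $w$, and *adaptive* if each point may depend on the earlier readings.

### Approximator

The approximator $\mathcal A$ is any Borel map from $\mathbb R^P$ to the data space. This includes networks of every size.

### 4.1 The lower bound

**Theorem 1.** *There is $c>0$, depending only on $\Omega$, the electrodes and $\kappa$, with the following property. For each integer $k\ge1$ and all large $N$, there is a prior $\mu_0$ on $\{\pm1\}^N$ such that every surrogate with*
$$P\le(\log N)^k(\log\log N)^{-5k}$$
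*adaptive sensors satisfies $\|\mathcal G-\mathcal G_\theta\|_{L^2(\mu_0)}\ge c\rho^{2^k}$.*

*Proof.* It suffices to treat $k\ge k_0$, since the prior for $k_0$ serves all smaller $k$ after $c$ is decreased.

**Step 1: two effective media.** Put $A_0^+=\kappa I$ and $A_0^-=I$. Let $A_i^+$ be the equal-volume laminate of $A_{i-1}^\pm$ with normal $\mathbf e_1$, and $A_i^-$ the one with normal $\mathbf e_2$. Lamination takes the harmonic mean of the normal entries and the arithmetic mean of the others. So for $i\ge1$,
$$A_i^+=\operatorname{diag}(H_i,M_i,M_1,\dots,M_1),\qquad A_i^-=\operatorname{diag}(M_i,H_i,M_1,\dots,M_1),$$
where $M_0=\kappa$, $H_i=\kappa/M_i$ and $M_{i+1}=(M_i+H_i)/2$. Each step squares $(M_i-\sqrt\kappa)/(M_i+\sqrt\kappa)$. Therefore
$$M_k-H_k=\frac{4\sqrt\kappa\,\rho^{2^k}}{1-\rho^{2^{k+1}}},$$
and $A_k^\pm\to A_*=\operatorname{diag}(\sqrt\kappa,\sqrt\kappa,M_1,\dots,M_1)$.

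The potential $u^1_{M_1}$ is nonconstant. Choose coordinates so that its gradient is not everywhere orthogonal to the $(x_1,x_2)$-plane. The same then holds for $u_*=u^1_{A_*}$, since otherwise $u_*$ would solve the problem with conductivity $M_1$. Rotating within that plane leaves $A_*$ unchanged. We can thus find a closed cube $S\subset\Omega$ on which $(\partial_1u_*)^2>(\partial_2u_*)^2$.

Let $G^\pm$ be the data of the medium equal to $A_k^\pm$ in $S$ and to $A_k^+$ elsewhere. By (1),
$$\frac{G^+_{11}-G^-_{11}}{M_k-H_k}\longrightarrow\int_S(\partial_1u_*)^2-(\partial_2u_*)^2>0\qquad(k\to\infty).$$
Hence
$$|G^+-G^-|\ge c\rho^{2^k}\qquad(k\ge k_0).\tag3$$

**Step 2: the prior.** Let $L$ be the largest odd integer such that $b=2L^3$ satisfies $b^{k(L+1)}\le N^{1/(2d)}$. Then $L\asymp_k\log N/\log\log N$. Fix $\delta\in(0,\frac12)$ and put $f(t)=(1-\delta)\tanh(t/\delta)$.

A *block* is a cube with an order $i$ and a label $s=\pm1$, filled with signs as follows. A block of order $0$ is filled with its label. A block of order $i\ge1$ is cut into $b^d$ equal cubes, called *roots*. Each root is cut in the same way $L$ more times, which gives a forest of depth $L$.

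Each internal node $q$ receives an independent uniform sign $\omega_q$. For a leaf $v$ below $q$, let $(j_1,\dots,j_d)$ be the position of the child of $q$ containing $v$. Put
$$a^+(q,v)=(-1)^{j_1},\qquad a^-(q,v)=(-1)^{j_2},$$
$$Y_v=\sum_{q\supsetneq v}\omega_q\,a^s(q,v),\qquad\lambda_v^s(\omega)=f(Y_v/\sqrt L).$$
Given $\omega$, the leaves receive independent labels with means $\lambda_v^s(\omega)$ and become independent blocks of order $i-1$. Thus the label of a block selects the direction of faint stripes that are present at $L$ scales.

Tile $\mathbb R^d$ by translates of $S$ and make them independent blocks of order $k$. Give $S$ a uniform label $s_*$ and all other tiles the label $+1$. On each mesh cell, let $w$ be the sign found at one fixed point of the cell.

**Step 3: the data are close to $G^{s_*}$.** Consider the *ideal* medium, which has the same $\omega$, has leaf labels $\operatorname{sign}Y_v$, and is not sampled on the mesh. By the central limit theorem, a given label differs from $\operatorname{sign}Y_v$ with probability at most $C\delta+o(1)$. Sampling on the mesh changes a set of measure $O(N^{-1/(2d)})$. By (2), the actual and ideal data differ by at most $C(k\delta)^\gamma+o(1)$ in $L^2$.

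Let $\sigma$ be the ideal conductivity. We claim that for each root $Q$ of a block of order $i$ and label $s$, and each $p\in\mathbb R^d$, there are $\varphi\in H_0^1(Q)$ and a divergence-free field $J\in L^2(\mathbb R^d)$ supported in $Q$ with
$$\|\sigma(p+\nabla\varphi)-A_i^sp-J\|_{L^2(Q)}\le C_iL^{-1/2}|p|\,|Q|^{1/2}.\tag4$$

Take $s=+1$, the other case being symmetric. Let $\ell(x)$ be the label of the leaf containing $x$. It has mean zero on $Q$, and its mean on a node depends only on the partial sum of $Y$ down to that node. Hence
$$\ell=\sum_qc_q(-1)^{j_1}\mathbb 1_q,\qquad|c_q|\le1.$$
On each $q$, integrate $(-1)^{j_1}$ in $x_1$, and cut off the resulting sawtooth within one child's width of $\partial q$. Summing with coefficients $c_q$ gives $\psi\in H^1_0(Q)$ with
$$\|\nabla\psi-\ell\mathbf e_1\|_{L^2(Q)}\le CLb^{-1/2}|Q|^{1/2}.$$

The lamination formula provides a scalar $a$ and a vector $r\perp\mathbf e_1$, both $O(|p|)$, with
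$$A_{i-1}^\pm(p\pm a\mathbf e_1)=A_i^+p\pm r.$$
Take $\varphi=a\psi$ and $J=(\partial_1\psi)r-(r\cdot\nabla\psi)\mathbf e_1$. If $i\ge2$, add on every leaf the correctors of order $i-1$ for the vector $p+a\ell\mathbf e_1$. This proves (4) by induction.

Now let $(u,U)$ solve the problem for the effective medium defining $G^{s_*}$. On each root of an order-$k$ block whose closure lies in $\Omega$, add to $u$ the corrector for the mean of $\nabla u$ on that root. The trace is unchanged, and the fields $J$ are orthogonal to gradients. The roots shrink as $N\to\infty$. So by (4), the new pair solves the problem for $\sigma$ up to a residual $o(1)$, uniformly in $\omega$. Coercivity gives
$$\|\mathcal G-G^{s_*}\|_{L^2}\le C(k\delta)^\gamma+o(1).\tag5$$

**Step 4: the sensors do not find $s_*$.** For a block $v$, define $h_v\in[-1,1]$ by the property that the readings made inside $v$ have probability proportional to $1+sh_v$ when its label is $s$. Appendix A proves the following.

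**Lemma 1.** *Suppose a deterministic adaptive strategy makes $n\le L^k$ readings in a block of positive order with a uniform label, where $n$ may depend on the readings. Let $h$ be the final value for that block. For large $L$,*
$$\mathbb Eh^2\le C_{k,\delta}\frac{(\log L)^3}L\,\mathbb E\Big[\sum_{v\text{ leaf}}h_v^2+L^{-k}n\Big].$$

Let $\mathcal H_i=\mathbb E\sum h_v^2$, summed over the blocks of order $i$ in $S$. Given all random variables other than the label and contents of one such block, its label has mean in $[-1+\delta,1-\delta]$. Its law is therefore within constant factors of the uniform one, and Lemma 1 gives
$$\mathcal H_i\le C_{k,\delta}L^{-1}(\log L)^3(\mathcal H_{i-1}+L^{-k}P).$$
Since $\mathcal H_0\le P$, we obtain $\mathcal H_k\le C_{k,\delta}P(\log L)^{3k}L^{-k}\to0$.

The mean conditional variance of $s_*$ given the readings is at least $1-\mathcal H_k$. So for every Lipschitz map $\phi$ and every function $F$ of the readings,
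$$\|\phi(\mathcal G)-F\|_{L^2}\ge\tfrac12|\phi(G^+)-\phi(G^-)|\sqrt{1-\mathcal H_k}-\operatorname{Lip}(\phi)\|\mathcal G-G^{s_*}\|_{L^2}.\tag6$$
Take $\phi$ to be the identity. Choose $\delta$ small in terms of $k$, and use (3) and (5). ∎

The same priors can be placed on the Sobolev spaces used in [1]. Multiply each cell's sign by a smooth function that is positive exactly in the interior of that cell. A reading then reveals at most that sign.

### 4.2 The upper bound

**Theorem 2.** *There is $C$, depending only on $\Omega$, the electrodes and $\kappa$, with the following property. For each integer $m\ge1$ there is $C_m$ such that, for all large $N$, every prior admits a surrogate with*
$$P\le(\log N)^{\log_2m}(\log\log N)^{C_m}$$
*fixed sensors, $|\mathcal G_\theta|\le C$, and $\|\mathcal G-\mathcal G_\theta\|_{L^2(\mu_0)}\le C\rho^m$.*

*Proof.* We construct a random surrogate, with sensors chosen independently of $w$, whose root mean square error is at most $C\rho^m$ for every $w$. Fubini's theorem then selects a realization for each prior. Projecting onto a ball containing the range of $G$ makes it bounded.

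**Step 1: reduction to $m$ moments.** By (2), at the price of an error $\rho^m$ we may replace $\mathbb 1_{\{w>0\}}$ by $\chi=\mathbb 1_{\{w>0\}\cap\Omega'}$. Here $\Omega'\Subset\Omega$ is a finite union of cubes that depends only on $m$. Fix a compact neighborhood $K\subset\Omega$ of $\overline{\Omega'}$.

Let $g_i=\nabla u_1^i$. Define $\Gamma f=\nabla v$, where $B_1((v,V),(\phi,\Phi))=\int f\cdot\nabla\phi$ for all $(\phi,\Phi)$. Extend $g_i$ and $\Gamma$ by zero outside $\Omega$. Then $\Gamma$ is self-adjoint and $0\le\Gamma\le1$. With $\tau=\kappa-1$, the equation gives $\nabla u^j_{1+\tau\chi}=g_j-\tau\Gamma\chi\nabla u^j_{1+\tau\chi}$. So by (1),
$$G(1+\tau\chi)_{ij}=G(1)_{ij}-\tau\langle\chi g_i,(1+\tau\chi\Gamma\chi)^{-1}\chi g_j\rangle.$$

Using the Chebyshev polynomial $T_m$, define a polynomial $p$ of degree $m-1$ by
$$1-(1+\tau t)p(t)=T_m(1-2t)/T_m(1+2/\tau).$$
Since $1+2/\tau=(\rho+\rho^{-1})/2$, we have $|p(t)-(1+\tau t)^{-1}|\le2\rho^m$ on $[0,1]$. It therefore suffices to estimate, to any prescribed accuracy, the moments
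$$\beta_n=\langle g_i,\chi(\Gamma\chi)^{n-1}g_j\rangle,\qquad n\le m.$$

**Step 2: reduction to a tree.** Fix an integer $b\ge2$. Take nested cubic grids of sides $\ell_l=b^{-1-\upsilon-l}$, $l\ge0$, where $\upsilon$ is uniform on $[0,1]$. Translate them all by a uniform vector in $[0,\ell_0)^d$.

Let $\Pi_l$ average over the cubes of level $l$, and put $\Delta_Q=\mathbb 1_Q(\Pi_{l+1}-\Pi_l)$ for $Q$ of level $l$. Let $\Gamma_0$ be the orthogonal projection onto gradients in $L^2(\mathbb R^d;\mathbb R^d)$. Define
$$\tilde\Gamma=\Pi_0\Gamma\Pi_0+\sum_Q\Delta_Q\Gamma_0\Delta_Q,$$
so that $0\le\tilde\Gamma\le1$. Appendix B proves the following.

**Lemma 2.** *As $b\to\infty$, we have $\mathbb E\|\mathbb 1_K(\tilde\Gamma-\Gamma)f\|^2\le o(1)\|f\|^2$, uniformly over $f$ supported in $K$.*

Now set $L=\lceil2\log_2N\rceil$. On each cube of level $L$, let $\tilde\chi$ be the value of $\chi$ at its center. The cells are cut out by convex sets, so $|\{\chi\ne\tilde\chi\}|=O(N\ell_L)=o(1)$.

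Put $f_n=(\Gamma\chi)^{n-1}g_j$ and $\tilde f_n=(\tilde\Gamma\tilde\chi)^{n-1}\Pi_0g_j$. The field $(\Gamma-\Gamma_0)f$ is harmonic in $\Omega$, and $\Gamma_0$ is bounded on $L^4$. Hence $f_n$ is bounded in $L^4(K)$, uniformly in $w$. Moreover,
$$\|\tilde\chi\tilde f_{n+1}-\chi f_{n+1}\|\le\|\tilde\chi\tilde f_n-\chi f_n\|+\|\mathbb 1_K(\tilde\Gamma-\Gamma)\chi f_n\|+\|(\tilde\chi-\chi)f_{n+1}\|.$$
Since $\Pi_0g_j\to g_j$ as $b\to\infty$, we can fix $b$ so that, for large $N$ and all $w$, the numbers $\tilde\beta_n=\langle\Pi_0g_i,\tilde\chi\tilde f_n\rangle$ approximate $\beta_n$ in mean square as well as we wish.

**Step 3: a recursion.** Work with formal power series in $z$, and write
$$\mathcal S(a,T)=a-aTa+aTaTa-\cdots.$$
Cutting words at the occurrences of $T_1$ gives $\mathcal S(a,T_1+T_2)=\mathcal S(\mathcal S(a,T_2),T_1)$.

Let $a_Q$ be the $d\times d$ matrix obtained by compressing
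$$\mathcal S\Big(z\tilde\chi,\sum_{Q'\subseteq Q}\Delta_{Q'}\Gamma_0\Delta_{Q'}\Big)$$
to the constant fields on $Q$. The entries of its coefficient of $z^n$ lie in $[-1,1]$. We call them *variables of weight $n$*. At level $L$ we have $a_Q=z\tilde\chi I$. At earlier levels the identity for $\mathcal S$ gives
$$a_Q=\langle a\rangle-\langle a\Gamma_ba\rangle+\langle a\Gamma_ba\Gamma_ba\rangle-\cdots.$$
Here $a$ multiplies by the children's matrices, $\langle\cdot\rangle$ is compression to constants, and $\Gamma_b=\Delta_Q\Gamma_0\Delta_Q$ is the same finite matrix for every $Q$.

The matrix $\Gamma_b$ annihilates constants on both sides. So in each nonlinear term, the first and last factors $a$ may be replaced by $a-\langle a\rangle$. The variables of weight at most $m$ thus satisfy the hypothesis of the next lemma, proved in Appendix C.

**Lemma 3.** *Let each node $v$ of a complete $B$-ary tree of depth $L$ carry finitely many variables $X(v)\in[-1,1]$, with weights in $\{1,\dots,m\}$. Let $\mathfrak I$ be the ideal generated by the differences $X(vc)-X(vc')$ between children. Suppose that at internal nodes*
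$$X(v)=B^{-1}\sum_cX(vc)+F_X,$$
*where $F_X\in\mathfrak I^2$ is a fixed polynomial in the children's variables, homogeneous of the same weight as $X$.*

*Then, for any fixed accuracy and large $L$, the root variables can be estimated in mean square from at most $L^{\log_2m}(\log L)^C$ leaves, chosen at random independently of all values. The constant $C$ does not depend on $L$ or on the values.*

Finally, the identity for $\mathcal S$ gives
$$\sum_n(-1)^{n-1}\tilde\beta_nz^n=\langle\Pi_0g_i,\mathcal S(a,\Pi_0\Gamma\Pi_0)\Pi_0g_j\rangle,$$
where $a$ now multiplies by the level-$0$ matrices. So $\tilde\beta_1,\dots,\tilde\beta_m$ are Lipschitz functions of boundedly many root variables, with constants independent of $N$ and of the grid. Each leaf costs at most one sensor, and Lemma 3 completes the proof. ∎

Let $P_N(\epsilon)$ be the least number of sensors, either fixed or adaptive, that achieves error $\epsilon$ for every prior. Put $m_\epsilon=\log\epsilon/\log\rho$. Theorems 1 and 2 give, for small $\epsilon$ and a constant $C'$ independent of $\epsilon$,
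$$\lfloor\log_2(m_\epsilon-C')\rfloor\le\liminf_{N\to\infty}\frac{\log P_N(\epsilon)}{\log\log N}\le\limsup_{N\to\infty}\frac{\log P_N(\epsilon)}{\log\log N}\le\log_2(m_\epsilon+C').$$
The same bounds hold for randomized algorithms under the worst-case mean square criterion. The upper bound was proved in that form, and the lower bound follows by averaging over $\mu_0$.

### 4.3 The surrogate posterior

**Theorem 3.** *Theorems 1 and 2 remain true with $d_{\rm Hell}$ in place of $\|\mathcal G-\mathcal G_\theta\|_{L^2(\mu_0)}$, with constants that also depend on $\nu$.*

*Proof.* For the upper bound, write the likelihood as $\exp\big((2\langle y,\mathcal G\rangle-|\mathcal G|^2)/2\nu^2\big)$. For bounded forward maps, its square root, the reciprocal of that root, and its Lipschitz constant in $\mathcal G$ are all at most $e^{C(1+|y|)}$. The Hellinger distance at $y$ is therefore at most $e^{C(1+|y|)}\|\mathcal G-\mathcal G_\theta\|_{L^2(\mu_0)}$. The square of the prefactor is integrable in $y$.

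For the lower bound, $d\mu^y_\theta/d\mu_0$ is a function of the readings. Also
$$\sqrt{d\mu^y/d\mu_0}=Z_y^{-1/2}\phi_y(\mathcal G),\qquad\phi_y(G)=e^{-|y-G|^2/4\nu^2},\qquad Z_y\le1.$$
Let $\bar G=(G^++G^-)/2$. The set of $y$ with $|y-\bar G|\le2$ and $\langle y-\bar G,G^+-G^-\rangle\ge|G^+-G^-|$ has probability at least $c$. On it, $|\phi_y(G^+)-\phi_y(G^-)|\ge c|G^+-G^-|$. Apply (6) to $\phi_y$, then use (3) and (5). ∎

## 5. Conclusion

For two-phase EIT and a worst-case prior, an MCMC-Net encoder can read a polylogarithmic number of cells, but not a bounded number. Up to constants, each additional factor of $\log N$ squares the attainable error, with or without adaptivity.

The results are asymptotic in $N$ at fixed accuracy, and the constants are not intended for practical meshes. They concern the encoder, and do not bound network size or training cost. The lower bound makes no claim about Gaussian priors. For a general $\epsilon$, the two bounds on the exponent can still differ by about one.

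## Appendix A. Proof of Lemma 1

Constants here may depend on $k$ and $\delta$. Let $\mathbb P_0$ be the law of the readings when the leaves have independent uniform labels. If the leaf means are $\lambda$, the first $t$ readings have density
$$\Lambda_t(\lambda)=\prod_v(1+\lambda_vh_v(t))$$
with respect to $\mathbb P_0$. All factors lie in $[\delta,2]$.

Suppose reading $t$ falls in leaf $v$ and changes $h_v$ by $D_t$. It multiplies $\Lambda(\lambda')/\Lambda(\lambda)$ by $1+\xi_t$, where
$$\xi_t=\frac{(\lambda_v'-\lambda_v)D_t}{(1+\lambda_vh_v(t))(1+\lambda'_vh_v(t-1))}.\tag7$$
Under the means $\lambda$, the $\xi_t$ are martingale differences.

Give reading $t$ the *mass*
$$\gamma_t=L^{-k}+D_t^2+\mathbb E_0[D_t^2\mid\text{past}]\le9.$$
Given everything outside one leaf, its label is within constant factors of uniform. For a uniform label, $h_v$ is a martingale. Hence
$$\mathbb E\sum_t\gamma_t\le C\,\mathbb E\Big[\sum_vh_v^2+L^{-k}n\Big].\tag8$$

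**Heavy and light groups.** Divide the children of each node $q$ into two groups by the parity of $j_1+j_2$. Let $n_q$ be the mass of the readings made so far in $q$. Just before the first such reading, declare the group receiving it *heavy* and the other *light*. After each reading, *switch* the two roles wherever the light group has more than twice the mass of the heavy one.

Before any reading, a light group has at most $\frac23$ of its node's mass. Nonzero masses lie between $L^{-k}$ and $9L^k$. So each reading passes through $O(\log L)$ light groups.

At a switch, the light group has gained at least $n_q/2$ since the previous switch or the first visit. Therefore
$$\sum_{\text{switches}}n_q\le C\log L\sum_t\gamma_t.\tag9$$

**A potential.** Let $\pi$ flip $\omega_q$ at the nodes whose heavy group is odd. The sums defining $\lambda_v^+(\omega)$ and $\lambda_v^-(\pi\omega)$ then agree at every node where $v$ lies in the heavy group. Put
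$$\mathcal B=\mathbb E_0\mathbb E_\omega\sqrt{\Lambda(\lambda^+(\omega))\,\Lambda(\lambda^-(\pi\omega))}.$$
Initially $\mathcal B=1$. For each history, $\pi$ preserves the law of $\omega$. By Cauchy–Schwarz, the final $\mathcal B$ is at most $\sum\sqrt{P_+P_-}$, where $P_\pm$ are the laws of the readings given the block's label. Thus
$$\mathbb Eh^2=\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le2(1-\mathcal B).$$
It remains to bound the losses of $\mathcal B$. The first declaration at $q$ costs nothing, since $\Lambda$ does not yet depend on $\omega_q$.

**Readings.** At the leaf being read, $|\lambda_v^+(\omega)-\lambda_v^-(\pi\omega)|\le CL^{-1/2}\log L$. By (7), the conditional relative loss is at most $CL^{-1}(\log L)^2\,\mathbb E_0[D_t^2\mid\text{past}]$. Bounding the geometric mean in $\mathcal B$ by the arithmetic mean, the total loss from readings is at most $CL^{-1}(\log L)^2\,\mathbb E\sum_t\gamma_t$.

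**Switches.** Treat simultaneous switches one at a time, and let a superscript $q$ denote flipping $\omega_q$. If $F_+$ and $F_-$ are the two square roots in $\mathcal B$, a switch at $q$ loses
$$\tfrac12\mathbb E_\omega(F_+-F_+^q)(F_--F_-^q)\le\tfrac14\sum_\pm\mathbb E_\omega(F_\pm-F_\pm^q)^2.$$
The right side does not depend on $\pi$. Use $(\sqrt x-\sqrt y)^2\le(x+y)\min(1,\log^2(x/y))$. The total loss from switches is then at most
$$\mathbb E\sum_{\text{switches}}\min(1,g_q^2),\qquad g_q=\log\frac{\Lambda(\lambda^s(\omega^q))}{\Lambda(\lambda^s(\omega))},$$
under the true law of $s$, $\omega$ and the readings.

Fix $s$, $\omega$ and $q$. By (7), $g_q=M+O(n_q/L)$, where $M=\sum\xi_t$ is a martingale. Its optional and predictable quadratic variations satisfy $[M]+\langle M\rangle\le Cn_q/L$.

The inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that $\exp\big(aM-\frac{a^2}2([M]+\langle M\rangle)\big)$ is a supermartingale for every real $a$; this device is from [14]. Apply the maximal inequality on each of the $O(\log L)$ dyadic ranges of $n_q$. Given the history before $q$ is first visited, except with probability $e^{-c(\log L)^2}$ we have at all times
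$$|M|\le(\log L)\sqrt{n_q/L},\qquad\text{and so}\qquad\min(1,g_q^2)\le C(\log L)^2n_q/L.$$

Each reading visits $L$ nodes, and each node switches at most $L^k$ times. The exceptional events therefore contribute at most $L^{-k-1}\mathbb En$. By (9), the total loss is at most $CL^{-1}(\log L)^3\,\mathbb E\sum_t\gamma_t$. Now (8) proves the lemma. ∎

## Appendix B. Proof of Lemma 2

Since $(\Gamma-\Gamma_0)f$ is harmonic in $\Omega$, the operator $\Gamma-\Gamma_0$ is compact when restricted on both sides to a compact neighborhood of $K$. Also $\Pi_0\to I$ strongly, uniformly over the grids. We may therefore replace $\Gamma$ by $\Gamma_0$ in the lemma and work on $\mathbb R^d$.

Let $T$ be $\Gamma_0$ or $1-\Gamma_0$, and put $\tilde T=\Pi_0T\Pi_0+\sum_Q\Delta_QT\Delta_Q$. The two operators $\tilde T$ lie between $0$ and $1$ and sum to $1$. By the Helmholtz decomposition it suffices to treat $f=Tf$. For such $f$,
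$$\|f-\tilde Tf\|^2\le\|f\|^2-\|T\Pi_0f\|^2-\sum_Q\|T\Delta_Qf\|^2.\tag{10}$$

Average over translations, and let $\Delta$ be the difference operator of the unit cube. By Plancherel's theorem, level $l$ contributes
$$\int\big\|T\Delta\big(\hat f(\xi)e^{i\ell_l\xi\cdot x}\big)\big\|^2d\xi$$
to the sum in (10). Put $R=\log b$, and suppose $R\le\ell_l|\xi|\le b/R$. Then $\Delta$ acts on this plane wave as multiplication by $\mathbb 1_{[0,1)^d}$, up to a relative error $O(1/R)$. The symbol of $T$ is smooth away from $0$, is homogeneous of degree zero, and fixes $\hat f(\xi)$ at $\xi$. So the integrand is at least $(1-o(1))|\hat f(\xi)|^2$, uniformly.

The translation average of $\Pi_0$ is a scalar Fourier multiplier that tends to $1$ as $\ell_0|\xi|\to0$. By Jensen's inequality, the term $\|T\Pi_0f\|^2$ gives the same lower bound at frequencies with $\ell_0|\xi|\le1/R$.

For each $\xi\ne0$, one of these cases occurs for all $\upsilon$ outside a set of measure at most $2\log R/\log b$. The expectation of (10) is therefore $o(1)\|f\|^2$. ∎

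## Appendix C. Proof of Lemma 3

Let $v_0,\dots,v_L$ be a uniform path from the root. Write $\mathbb E_l$ for expectation given $v_l$, and $X_l=X(v_l)$. Everything below also applies to subtrees, padded to depth $L$ by copying leaf values.

Put $c_t=L^{\log_2t}$ and $R=\lceil m\log_2L\rceil$. The symbol $\lesssim$ hides constants and powers of $\log L$. Reading a leaf costs $1$. Temporarily we also allow exact evaluation at any node, at cost $2^R$.

**Step 1: energy bounds.** Let $e_l$ be the sum of the squares of all differences between the children of $v_l$. We have
$$\operatorname{Var}_lX_{l+1}\le\mathbb E_lX_{l+1}^2-X_l^2+2|F_X|,$$
and $|F_X|$ is bounded by a constant times the conditional variances of the variables of lower weight. Telescoping and induction on the weight give $\mathbb E_l\sum_{l'\ge l}e_{l'}\le C$. For adapted $z_l\ge0$, stop when $z_l$ first exceeds a level and integrate over the level. This yields
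$$\mathbb E\sum_lz_le_l\le C\,\mathbb E\max_lz_l.\tag{11}$$

For a monomial $V$ in the variables of one node, put $S^V_l=V_l-\mathbb E_lV_{l+1}$. Taylor expansion about the children's mean shows that $S^V\in\mathfrak I^2$, and that it is homogeneous of the same weight as $V$. In particular $|S_l^V|\le Ce_l$, so
$$\mathbb E_s(V_t-V_s)^2\le\mathbb E_sV_t^2-V_s^2+C\,\mathbb E_s\sum_{s\le l<t}e_l.$$
Hence the squared increments of $V$ over consecutive time windows also have bounded conditional tail sums. They obey (11) in the filtration of the windows' right endpoints.

**Step 2: factorization.** Let $V$ have weight $n$. We claim that $S^V$ is a finite sum of terms
$$D\cdot\big(V'(vc)-V'(vc')\big),\tag{12}$$
where $V'$ is a monomial of weight $j<n$, and $D\in\mathfrak I$ involves only variables of weight at most $i=\min(n/2,n-j)$.

Indeed, $S^V$ is a combination of products of two differences and a monomial. Take $V'$ from the difference of larger weight. This works unless the monomial contains a variable $Y(vc'')$ of weight above $n/2$. In that case, omitting $v$ from the notation, use
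$$\begin{aligned}Y(c'')\big(X(c)-X(c')\big)={}&\big[(YX)(c)-(YX)(c')\big]\\&+X(c)\big[Y(c'')-Y(c)\big]-X(c')\big[Y(c'')-Y(c')\big].\end{aligned}$$
The second difference remains in $D$, which proves the claim.

**Step 3: the inductive statement.** A *multiplier* is a sequence $Z_l$, each term a function of $v_l$ and of a random seed independent of the path. Include the seed in the filtration. Put
$$z_l=\mathbb E[Z_l^2\mid\text{path}],\qquad\|Z\|^2=\mathbb E\max_lz_l.$$

We prove the following by induction on $n\le m$. For each monomial $V$ of weight $n$, there is a procedure of expected cost $\lesssim c_n$ that, given the path and $Z$, returns $T$ with
$$\mathbb ET=\mathbb E\sum_lZ_lS_l^V,\qquad\mathbb ET^2\lesssim\|Z\|^2.\tag{13}$$
Its queries depend only on the path and on fresh randomness. For $n=1$ we have $S^V=0$.

With $Z=1$, the quantity $V_L+T$ is unbiased for $V_0$. So (13) gives, at any node and for any $t\ge1$, an unbiased estimate of $V$ with variance at most $1/t$ at cost $\lesssim tc_n$. Multiplying independent estimates, we obtain such an estimate of $D$ at cost $\lesssim tc_i$.

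**Step 4: summation by windows.** Treat one term (12). It equals $D_l\,\mathbb E_l[\zeta_{l+1}V'_{l+1}]$, where
$$\zeta_{l+1}=B\big(\mathbb 1_{v_{l+1}=v_lc}-\mathbb 1_{v_{l+1}=v_lc'}\big),\qquad\mathbb E_l\zeta_{l+1}=0,\qquad D_l^2\le Ce_l.$$

Cut $[0,L)$ into at most $2L/W$ windows $I=[s,t)$ of length at most $W=\lceil Lc_j/c_n\rceil$. We have $Lc_i\le c_n$. Since $4ij\le n^2$, we also have $L^2c_ic_j\le c_n^2$. Therefore
$$LWc_i+(L/W)c_j\le3c_n.\tag{14}$$

For $l'\in I$, define
$$\alpha_I=\sum_{l\in I}Z_lD_l\zeta_{l+1},\qquad\beta_I=V'_t-V'_s,\qquad Z^\circ_{l'}=\sum_{s\le l<l'}Z_lD_l\zeta_{l+1}.$$
For $l\in I$ we have $V'_{l+1}=\mathbb E_{l+1}\big[V'_t+\sum_{l<l'<t}S_{l'}^{V'}\big]$, and $\mathbb E[\alpha_IV_s']=0$. So the quantity to be estimated is
$$\mathbb E\sum_I\alpha_I\beta_I+\mathbb E\sum_{l'}Z^\circ_{l'}S^{V'}_{l'}.\tag{15}$$
By orthogonality and (11), $\mathbb E\sum_I\alpha_I^2\le C\|Z\|^2$.

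*The second term of (15).* Replace each $D_l$ in $Z^\circ$ by an independent unbiased estimate of variance at most $1/W$. This costs $\lesssim LWc_i$ and gives a multiplier $Z'$. The added noise has conditional second moment at most $B^2\max_lz_l$. Doob's inequality in each window gives $\mathbb E\max(Z^\circ)^2\le4\,\mathbb E\sum_I\alpha_I^2$. So $\|Z'\|\le C\|Z\|$, and we apply (13) to $V'$ and $Z'$.

*The first term of (15).* For $0\le r\le R$, form $\hat\alpha_{I,r}$ from independent unbiased estimates of the $D_l$ with variance at most $2^{-r}/W$. Given the path and $Z$, it is unbiased for $\alpha_I$, and
$$\mathbb E\hat\alpha_{I,r}^2\le\alpha_I^2+C2^{-r}\bar Z_I^2,\qquad\bar Z_I^2=W^{-1}\sum_{l\in I}Z_l^2.$$

For $0\le r<R$, a median of $O(R)$ averages estimates $\beta_I$ within $2^{-r/2}$, except with probability $2^{-R}$. Set this estimate to zero if its modulus is at most $2^{1-r/2}$, clip it to $[-2,2]$, and call the result $\hat\beta_{I,r}$. Put $\hat\beta_{I,-1}=0$, and let $\hat\beta_{I,R}=\beta_I$ be evaluated exactly. Given the path, for all $r$,
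$$\mathbb E(\hat\beta_{I,r}-\beta_I)^2\le C\min(\beta_I^2+2^{-R},\,2^{-r}).$$

For each pair $(I,r)$ independently, with probability $2^{-r}$ compute
$$2^r\hat\alpha_{I,r}(\hat\beta_{I,r}-\hat\beta_{I,r-1})$$
from fresh independent estimates. Add the results. By (14), the expected cost is $\lesssim(L/W)(W^2c_i+c_j)\lesssim c_n$.

Given the path and $Z$, the mean of this sum telescopes to $\sum_I\alpha_I\beta_I$. Its variance is at most
$$CR\sum_I\big[\alpha_I^2+\bar Z_I^2(\beta_I^2+2^{-R})\big].$$
By the window form of (11), the expectation of this bound is $\lesssim\|Z\|^2$.

It remains to bound the conditional mean in $L^2$. Let $\mathbb EY^2\le1$, and put $Y_I=\mathbb E_tY$ for $I=[s,t)$. The window form of (11) and Doob's inequality give
$$\mathbb E\Big[Y\sum_I\alpha_I\beta_I\Big]\le\Big(\mathbb E\sum_I\alpha_I^2\Big)^{1/2}\Big(\mathbb E\sum_IY_I^2\beta_I^2\Big)^{1/2}\le C\|Z\|.$$
This completes the induction.

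**Step 5: removing the exact evaluations.** Average enough estimates of each root variable to reach the desired accuracy, and clip to $[-1,1]$. The expected cost is $\lesssim c_m$, and the cost is determined by the random choices alone. Return zero without reading anything if the cost exceeds a large constant times its expectation. By Markov's inequality, this adds an arbitrarily small error. For large $L$ the cost cap is below $2^R$, so no exact evaluation is ever made. ∎
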